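\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathrm{W}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\plin}{p_{\mathrm{lin}}}
\newcommand{\plog}{p_{\log}}

\begin{document}

\title{Pricing in an Accumulating Priority Queue:\\ Limits of Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haviv and Ravner proposed selling accumulation rates in an M/G/1 queue at a price proportional to the rate and to the service time, so that customers with linear waiting costs bid in the $C\mu$ order. We determine how far the resulting waiting cost can be from that of the $C\mu$ rule. As the load $\rho$ tends to one, the price of anarchy with $N\geq2$ customer types is asymptotic to $K_N(1-\rho)^{-1+1/(2^N-1)}$, with an explicit $K_N$. With an unrestricted number of types it is asymptotic to $K_\infty/(1-\rho)$, where $K_\infty\approx0.080$, which is the order of first-come first-served. No price that is convex in the rate improves these exponents or constants. Without convexity, every non-constant monotone tariff that is fixed independently of the load has an exponent of at least $1-1/N$. A single explicit tariff attains this bound for every $N$, up to logarithmic factors.
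\end{abstract}

\section{Introduction}\label{sec:intro}
When waiting costs are linear, a server should give absolute priority to customers according to the ratio of their waiting cost to their mean service time. This is the $C\mu$ rule. In an accumulating priority (AP) queue every customer instead gains priority while she waits, at her own rate. By spacing the rates widely a planner can imitate the $C\mu$ rule as closely as she likes. Waiting costs are usually private, however, so it is natural to sell the rates. Haviv and Ravner \cite{HR} studied the resulting game. They showed that charging $xb$ for a rate $b$ and a service time $x$ puts the equilibrium bids in the $C\mu$ order. In their numerical examples this \emph{service time pricing} stays within a factor of $1.7$ of the optimal waiting cost at loads up to $0.99$. The order of the bids says nothing about their spacing, though. We ask what this mechanism guarantees, and how much a different price list could add.

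Our measure is the price of anarchy: the largest ratio between the equilibrium and the optimal waiting cost, over all instances with load $\rho$ and at most $N$ types. For service time pricing we find its exact asymptotics as $\rho\to1$ (Theorem~\ref{thm:convex}). It grows as $1/(1-\rho)$ to the power $2/3$ for two types, $6/7$ for three, and $1-1/(2^N-1)$ for $N\geq2$. When the number of types is unrestricted it is asymptotically about $8\%$ of $1/(1-\rho)$, the worst ratio of the first-come first-served (FCFS) regime. The same examples give the same lower bounds for every equilibrium of every convex tariff, even one designed for the instance. They also show that service time pricing can be worse, by an unbounded factor, than charging $b$ alone (Proposition~\ref{prop:flat}). We then drop convexity. For any non-constant monotone tariff chosen independently of the load, we construct equilibria that force the exponent $1-1/N$ (Theorem~\ref{thm:general}), and we give a tariff that matches this up to logarithmic factors (Theorem~\ref{thm:log}). Throughout, a payment depends only on the customer's bid and service time, and is not counted as a social cost.

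The AP regime and the recursion for its mean waiting times are due to Kleinrock \cite{K64,K76}. Stanford, Taylor and Ziedins \cite{STZ} derived the waiting time distributions. Oz, Shneer and Ziedins \cite{OSZ} showed that with fixed rates the mean waits in heavy traffic are inversely proportional to the rates, so that even the top class waits long. Abeywickrama et al.\ \cite{AHOZ} analysed identical customers who choose from a finite menu of rates. For absolute priorities, bidding was studied by Glazer and Hassin \cite{GH}, and the incentive compatible prices of Mendelson and Whang \cite{MW} are the origin of service time pricing. The price of anarchy goes back to Koutsoupias and Papadimitriou \cite{KP}. Chamberlain and Starobinski \cite{CS} bounded it by $4/3$ in a game with two preemptive priority classes.

The closest work on efficiency is that of Wu, Bui and Johari \cite{WBJ}, in which a weight $b$ in a discriminatory processor sharing queue costs $b^\alpha$. They solve a heavy traffic approximation of the game, show that its efficiency improves as $\alpha$ decreases, and bound its price of anarchy in terms of the costs and arrival rates. They also give an unbounded example, which for a linear price yields $\Omega((1-\rho)^{-1/4})$. The ratio $A/B$ in Section~\ref{sec:convex} already appears in their cost formula. Our results concern exact equilibria of the AP game. Their proofs need estimates that hold uniformly over instances, because in the worst cases the cost ratios diverge and the loads of the low types vanish as $\rho\to1$. We know of no earlier bounds on the price of anarchy of the AP game.

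\section{Queueing model and preliminaries}\label{sec:model}
There are $N$ independent Poisson streams of customers and one server. Type $i$ has arrival rate $\lambda_i>0$, service time $X_i$ with mean $\overline{x}_i>0$ and finite variance, and cost $C_i>0$ per unit of time in the queue. Put
\[
\rho_i=\lambda_i\overline{x}_i,\qquad \rho=\sum_i\rho_i<1,\qquad \eps=1-\rho,\qquad \W_0=\tfrac12\sum_i\lambda_i\E X_i^2 .
\]
A customer with rate $b>0$ has priority $bt$ after waiting for $t$ time units. Whenever the server is free it takes the customer of highest priority, and service is never interrupted.

Let type $i$ draw its rates from a distribution $F_i$ on $(0,\infty)$, and write $\F=(F_1,\dots,F_N)$ and $\nu=\sum_i\rho_iF_i$. Define
\[
m(a)=\eps+\nu((0,a]),\qquad D(a)=\eps+\int\min\{1,a/b\}\,\nu(db),
\]
so that $\eps\leq m(a)\leq D(a)\leq1$. The stationary mean wait of a customer with rate $a$ is $\W_0w(a)$, where $w$ is bounded and satisfies
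\begin{equation}\label{eq:rec}
D(a)w(a)=\frac1\eps-\int_{(0,a)}\Bigl(1-\frac ba\Bigr)w(b)\,\nu(db).
\end{equation}
This is Kleinrock's recursion in the form of \cite[Lemma 2.2]{HR}, where the $F_i$ consist of atoms and densities. We use \eqref{eq:rec} to define the payoffs for arbitrary $F_i$. The explicit solution below shows that this is the only extension that is continuous under weak convergence. The lemma is proved in the appendix.

\begin{lemma}\label{lem:w}
The unique bounded solution of \eqref{eq:rec} is
\begin{equation}\label{eq:w}
w(a)=\frac1a\int_0^a\frac{ds}{D(s)^2}.
\end{equation}
It has the following properties.
\begin{enumerate}
\item $w$ is continuously differentiable, strictly convex and strictly decreasing from $w(0+)=\eps^{-2}$ to $w(\infty)=1$, and $aw(a)$ is increasing.
\item The function $G(a):=-a^2w'(a)$ is positive and non-decreasing, and
\begin{equation}\label{eq:G}
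G(a)=a\Bigl(w(a)-\frac1{D(a)^2}\Bigr)=\int_0^a\frac{2sD'(s)}{D(s)^3}\,ds .
\end{equation}
\item $\int w\,d\nu=\rho/\eps$, and $\int_{(a,\infty)}w\,d\nu\leq 1/D(a)+D(a)w(a)$ for all $a>0$.
\end{enumerate}
\end{lemma}

Let $c_i=\W_0C_i/\overline{x}_i$ and number the types so that $c_1\leq\dots\leq c_N$. With $w_i=\int w\,dF_i$, the total waiting cost per unit of time is
\[
S=\sum_i\lambda_iC_i\W_0w_i=\sum_i\rho_ic_iw_i .
\]
Put $m_0=\eps$ and $m_i=m_{i-1}+\rho_i$, and let $c(u)=c_i$ for $u\in(m_{i-1},m_i]$. Under the non-preemptive $C\mu$ rule, type $i$ waits $\W_0/(m_{i-1}m_i)$ on average (see \cite[Chapter 3]{K76}). The optimal cost is therefore
\begin{equation}\label{eq:opt}
S^*=\sum_i\frac{\rho_ic_i}{m_{i-1}m_i}=\int_\eps^1\frac{c(u)}{u^2}\,du .
\end{equation}
Under FCFS every $w_i$ equals $1/\eps$, so $S/S^*\leq1/\eps$. Two types suffice to approach this value: let $c_1/c_2\to0$ and then $\rho_2\to0$.

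\section{Tariffs and equilibria}\label{sec:game}
A \emph{tariff} is a non-decreasing, left-continuous function $p:(0,\infty)\to[0,\infty]$ that satisfies $p(0+)=0$ and is not identically zero. The condition at zero only removes a fee that everybody pays. Jumps and infinite values allow for finite menus and caps. A customer who bids $b$ and is served for $x$ time units pays $xp(b)$, so service time pricing is the tariff $\plin(b)=b$. Customers know their type and do not see the queue. Dividing her expected cost by $\overline{x}_i$, a type $i$ customer chooses $a>0$ to minimise
\begin{equation}\label{eq:cost}
c_iw(a)+p(a).
\end{equation}

\begin{definition}
A profile $\F$ is an \emph{equilibrium} if each $F_i$ is concentrated on the minimisers of \eqref{eq:cost}. The \emph{price of anarchy} $\PoA_N(p,\rho)$ is the supremum of $S/S^*$ over all equilibria of all instances with load $\rho$ and at most $N$ types. We write $\PoA_\infty=\sup_N\PoA_N$.
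\end{definition}

\begin{remark}\label{rem:common}
The game and the ratio $S/S^*$ depend on the instance only through the pairs $(\rho_i,c_i)$. Any such pairs can be realised with one service time distribution, that of $X$ say, shared by all types. On these instances a general payment $\pi(x,b)$ acts as $p(b)=\E\pi(X,b)/\E X$. The lower bounds in Theorems~\ref{thm:convex} and~\ref{thm:general} thus extend to general payments whenever this $p$ meets their hypotheses. In particular they cover the prices $\alpha(x)b$ suggested in \cite[Section 6]{HR}.
\end{remark}

We record some simple facts. Types with equal $c_i$ can be merged without changing $\nu$, $S$ or $S^*$, so we assume $c_1<\dots<c_N$. If $a_i$ and $a_j$ are best responses of types $i<j$, then adding their optimality conditions gives $(c_j-c_i)(w(a_i)-w(a_j))\geq0$. Hence $a_i\leq a_j$, as in \cite[Lemma 5.1]{HR}. If $p$ is convex then \eqref{eq:cost} has at most one minimiser, so every equilibrium is pure. Finally, if $p$ is differentiable at a best response $a$ of type $i$, then the first-order condition and \eqref{eq:G} give
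\begin{equation}\label{eq:foc}
c_iG(a)=a^2p'(a),\qquad c_iw(a)=ap'(a)+\frac{c_i}{D(a)^2}.
\end{equation}

The next lemma is also proved in the appendix. Its second part lets us place an equilibrium at a chosen part of the tariff by scaling all the costs together.

\begin{lemma}\label{lem:exist}
Fix a tariff $p$, loads $\rho_1,\dots,\rho_N$, and numbers $0<\hat c_1<\dots<\hat c_N$.
\begin{enumerate}
\item If $p$ is unbounded, and in particular if it is convex, then there is an equilibrium for the costs $c_i=\hat c_i$.
\item Let $a_0,k>0$ satisfy $p(a_0)+k<p(2a_0)$. Then for some $\theta>0$ there is an equilibrium for the costs $c_i=\theta\hat c_i$ in which $c_Nw(a_0)=k$ and no bid exceeds $2a_0$.
\end{enumerate}
\end{lemma}

\section{Convex tariffs}\label{sec:convex}
We first define the constants. For finite $N$ let
\[
\gamma_N=\frac1{2^N-1},\qquad K_N=\prod_{i=1}^Nq_i^{2q_i},\quad\text{where } q_i=2^{i-1}\gamma_N .
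\]
Thus $K_2\approx0.280$, $K_3\approx0.148$ and $K_4\approx0.103$. For an unrestricted number of types let $h(t)=\sqrt{t^3/(1+t^2)}$, and let $T>1$ solve
\begin{equation}\label{eq:T}
\int_0^T\Bigl(t-\frac1t\Bigr)h'(t)\,dt=0 .
\end{equation}
There is exactly one solution, since the integrand is negative and integrable on $(0,1)$, and positive with infinite integral on $(1,\infty)$. Set
\[
\gamma_\infty=0,\qquad K_\infty=\frac{T^2+1}{T^2(T^2-3)} .
\]
Numerically $T\approx4.03$ and $K_\infty\approx0.080$. This is not the limit of the $K_N$, which is $1/16$.

\begin{theorem}\label{thm:convex}
Fix $N\in\{2,3,\dots\}\cup\{\infty\}$ and let $\rho\to1$.
\begin{enumerate}
\item Service time pricing satisfies
\[
\PoA_N(\plin,\rho)=\bigl(K_N+o(1)\bigr)(1-\rho)^{-1+\gamma_N}.
\]
\item For each $\rho$ there is an instance with load $\rho$, at most $N$ types and a common service distribution, in which every equilibrium of every convex tariff satisfies
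\[
S/S^*\geq\bigl(K_N-o(1)\bigr)(1-\rho)^{-1+\gamma_N}.
\]
The term $o(1)$ does not depend on the tariff.
\end{enumerate}
\end{theorem}

The proof eliminates the bids and leaves an extremal problem in the costs alone. For $0<z<1$ and a positive, non-decreasing step function $\beta$ on $(z,1]$, let
\[
A(z)=\int_z^1\beta(u)\,du,\qquad B(z)=\int_z^1\frac{du}{\beta(u)},\qquad Q(z)=\int_z^1\frac{\beta(u)^2}{u^2}\,du .
\]
The Cauchy--Schwarz and H\"older inequalities give
\begin{equation}\label{eq:holder}
A(z)\leq\sqrt{Q(z)},\qquad (1-z)^{3/2}\leq B(z)\sqrt{Q(z)} .
\end{equation}
For an instance of the game we take $\beta=\sqrt c$ and $\beta_i=\sqrt{c_i}$, so that $S^*=Q(\eps)$.

\begin{proposition}\label{prop:bounds}
Consider any instance.
\begin{enumerate}
\item Every equilibrium of a convex tariff satisfies
\[
S\geq\Bigl(1-\frac\eps{m_1}\Bigr)^2\frac{A(\eps)}{\eps B(\eps)} .
\]
\item Let $(b_1,\dots,b_N)$ be an equilibrium of $\plin$, and put $D_0=\eps$ and $D_j=D(b_j)$. Then
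\[
S\leq S^*+\sum_{j=1}^N\frac{A(\eps)}{B(m_{j-1})}\int_{D_{j-1}}^{D_j}\frac{2(y-m_{j-1})}{y^3}\,dy .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts the equilibrium is pure, with bids $0=:b_0<b_1\leq\dots\leq b_N$. Define $D_j$ as in part 2, and note that $D_j\geq m_j$ and $D_N=1$. Write $G_0=0$, $G_j=G(b_j)$ and $P_j=\sum_{i\geq j}\rho_i/b_i$. On $[b_{j-1},b_j]$ we have $D(s)=m_{j-1}+P_js$. Substituting $y=D(s)$ in \eqref{eq:G} gives
\begin{equation}\label{eq:incr}
G_j-G_{j-1}=\frac{J_j}{P_j},\qquad J_j:=\int_{D_{j-1}}^{D_j}\frac{2(y-m_{j-1})}{y^3}\,dy .
\end{equation}
We shall also use the identity
\begin{equation}\label{eq:int}
\int_\eps^d\frac{2(y-\eps)}{y^3}\,dy=\frac1\eps\Bigl(1-\frac\eps d\Bigr)^2 .
\end{equation}

1. Let $\sigma_i=\beta_i\sqrt{G_i}/b_i$. By the optimality of $b_i$, the number $\sigma_i^2=-c_iw'(b_i)$ is a subgradient of $p$ at $b_i$. It follows that $\sigma_i\leq\sigma_{i+1}$: by convexity if $b_i<b_{i+1}$, and because $c_i<c_{i+1}$ if the bids are equal. Since $G_i\geq G_1$, we have $P_1\leq G_1^{-1/2}\sum_i\rho_i\sigma_i/\beta_i$. Then \eqref{eq:incr}, \eqref{eq:int} and $D_1\geq m_1$ yield
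\[
\sqrt{G_1}\geq\frac{(1-\eps/m_1)^2}{\eps\sum_i\rho_i\sigma_i/\beta_i}.
\]
By \eqref{eq:G}, $c_iw(b_i)\geq c_iG_i/b_i=\beta_i\sigma_i\sqrt{G_i}\geq\beta_i\sigma_i\sqrt{G_1}$. Therefore
\[
S\geq\frac{(1-\eps/m_1)^2}{\eps}\cdot\frac{\sum_i\rho_i\beta_i\sigma_i}{\sum_i\rho_i\sigma_i/\beta_i}.
\]
Apply Chebyshev's sum inequality, with weights $\rho_i/\beta_i$, to the non-decreasing sequences $\beta_i^2$ and $\sigma_i$. It shows that the last fraction is at least $A(\eps)/B(\eps)$.

2. By \eqref{eq:foc}, $b_i=\beta_i\sqrt{G_i}\leq\beta_i\sqrt{G_N}$. Hence $P_j\geq B(m_{j-1})/\sqrt{G_N}$, and summing \eqref{eq:incr} gives $\sqrt{G_N}\leq\sum_jJ_j/B(m_{j-1})$. The second identity in \eqref{eq:foc}, together with $D_i^2\geq m_{i-1}m_i$, gives
\[
S=\sum_i\rho_ib_i+\sum_i\frac{\rho_ic_i}{D_i^2}\leq A(\eps)\sqrt{G_N}+S^* .\qedhere
\]
\end{proof}

Let $\Psi_n(z)$ be the supremum of $A(z)/(B(z)Q(z))$ over positive non-decreasing step functions with at most $n$ steps, and let $\Psi_\infty=\sup_n\Psi_n$. The next lemma solves this extremal problem and supplies the worst instances.

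\begin{lemma}\label{lem:psi}
For every $n\in\{1,2,\dots\}\cup\{\infty\}$ we have $\Psi_n(z)\sim K_nz^{\gamma_n}$ as $z\to0$. This is asymptotically attained by functions whose first step $(z,m_1]$ satisfies $z/m_1\to0$.
\end{lemma}

\begin{proof}
We omit the argument $z$ of $A$, $B$ and $Q$.

\emph{Finite $n$, upper bound.} Let $z=m_0<\dots<m_n=1$, and let $\beta=\beta_i$ on $(m_{i-1},m_i]$, with equal values allowed. Put $r_i=m_{i-1}/m_i$, $t_i=m_i/\beta_i$ and $v_i=\beta_i^2/m_{i-1}$. Then
\[
A\leq\frac1{t_n},\qquad B=\sum_i(1-r_i)t_i,\qquad Q=\sum_i(1-r_i)v_i,\qquad t_i^2v_i=\frac{m_i^2}{m_{i-1}} .
\]
Let $q_i=2^{i-1}\gamma_n$ for $i\leq n$, and $q_{n+1}=q_1$. Then $q_1+\dots+q_n=1$, $2q_i=q_{i+1}$ for $i<n$, and $2q_n=1+q_{n+1}$. The following product therefore telescopes:
\[
t_n\prod_{i=1}^nt_i^{q_{i+1}}\prod_{i=1}^nv_i^{q_i}=\prod_{i=1}^n\Bigl(\frac{m_i^2}{m_{i-1}}\Bigr)^{q_i}=z^{-\gamma_n}.
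\]
The weighted inequality of arithmetic and geometric means gives $\sum_it_i\geq\prod_i(t_i/q_{i+1})^{q_{i+1}}$ and $\sum_iv_i\geq\prod_i(v_i/q_i)^{q_i}$. Consequently
\begin{equation}\label{eq:amgm}
t_n\Bigl(\sum_it_i\Bigr)\Bigl(\sum_iv_i\Bigr)\geq\frac{z^{-\gamma_n}}{K_n},
\end{equation}
with equality when $t_i\propto q_{i+1}$ and $v_i\propto q_i$.

Take any sequence of such functions with $z\to0$, and pass to a subsequence on which every $r_i$ converges. If all the limits are zero, then \eqref{eq:amgm} gives $A/(BQ)\leq(K_n+o(1))z^{\gamma_n}$. Otherwise let $i_1<\dots<i_k$ be the indices for which $r_i\to0$. Here $1\leq k<n$, since $\prod_ir_i=z$. For each of these indices, $B^2Q\geq(1-o(1))m_i^2/m_{i-1}$. The other $r_i$ stay away from zero, so up to bounded factors $m_{i_1-1}$ equals $z$, $m_{i_{l+1}-1}$ equals $m_{i_l}$, and $m_{i_k}$ equals $1$. The geometric mean of the $k$ inequalities, with weights $2^{l-1}\gamma_k$, then gives $B^2Q=\Omega(z^{-\gamma_k})$. By \eqref{eq:holder},
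\[
\frac A{BQ}\leq(B^2Q)^{-1/2}=O(z^{\gamma_k/2})=o(z^{\gamma_n}),
\]
because $2^{k+1}-2<2^n-1$.

\emph{Finite $n$, construction.} For a large parameter $\Lambda$ set
\begin{equation}\label{eq:example}
m_n=1,\qquad m_{i-1}=\frac{m_i^2}{\Lambda q_iq_{i+1}^2},\qquad\beta_i=\frac{m_i}{q_{i+1}}\qquad(i=n,\dots,1).
\end{equation}
Each $m_i$ is a constant multiple of $\Lambda^{1-2^{n-i}}$. We can thus choose $\Lambda$ so that $m_0=z$, and $\Lambda\to\infty$ as $z\to0$. All the $r_i$ tend to zero, $\beta$ is eventually increasing, and $A\sim1/t_n$. Moreover $t_i=q_{i+1}$ and $v_i=\Lambda q_i$, so \eqref{eq:amgm} is an equality. Hence $A/(BQ)\sim K_nz^{\gamma_n}$.

\emph{The case $n=\infty$, upper bound.} Define an increasing function $\beta_*$ on $(0,1]$ by $h(\beta_*(u))=uh(T)$, and put $\tau=2h(T)^2$. The definition is equivalent to
\begin{equation}\label{eq:EL}
\frac{2\beta_*^2}{u^2}=\tau\Bigl(\beta_*+\frac1{\beta_*}\Bigr),
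\end{equation}
which says that $\beta_*(u)$ minimises the convex function $t\mapsto t^2/u^2-\tau(t-1/t)$ on $(0,\infty)$. Near zero $\beta_*(u)$ is of order $u^{2/3}$, so its three integrals $A_*,B_*,Q_*$ over $(0,1]$ are finite. We evaluate them by substituting $u=h(t)/h(T)$. Equation \eqref{eq:T} becomes $A_*=B_*$. The identity $[(t-3/t)h(t)]'=(3t-1/t)h'(t)$ gives $3A_*-B_*=T-3/T$. Integrating \eqref{eq:EL}, we obtain
\[
Q_*=\tau A_*=h(T)^2(T-3/T)=1/K_\infty .
\]

Now take any admissible $\beta$ on $(z,1]$. Multiplying it by a constant does not change $A/(BQ)$, so we may assume $A=B$. The ratio is then $1/Q$, and
\[
Q=\int_z^1\Bigl[\frac{\beta^2}{u^2}-\tau\Bigl(\beta-\frac1\beta\Bigr)\Bigr]du
\geq\int_z^1\Bigl[\frac{\beta_*^2}{u^2}-\tau\Bigl(\beta_*-\frac1{\beta_*}\Bigr)\Bigr]du .
\]
The right side does not depend on $\beta$ and tends to $Q_*$ as $z\to0$.

\emph{The case $n=\infty$, construction.} Let $m_1=z^{9/10}$, and let $\beta=\beta_*(m_1)$ on $(z,m_1]$. This step contributes $O(z^{1/5})$ to each of $A$, $B$ and $Q$. On $(m_1,1]$ choose a non-decreasing step function between $\beta_*$ and $(1+z)\beta_*$. Then $(A,B,Q)\to(A_*,B_*,Q_*)$, and the ratio tends to $K_\infty$.
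\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Take the step functions of Lemma~\ref{lem:psi} with $z=\eps$, and set $\rho_i=m_i-m_{i-1}$ and $c_i=\beta_i^2$. Part 2 follows from Proposition~\ref{prop:bounds}(1). Equilibria exist by Lemma~\ref{lem:exist}, so the lower bound in part 1 follows too.

For the upper bound, consider an equilibrium of $\plin$ in any instance with at most $N$ types. For $y\in(D_{j-1},D_j]$ let $z(y)=m_{j-1}$, so that $\eps\leq z(y)<y$. Proposition~\ref{prop:bounds}(2) reads
\begin{equation}\label{eq:upper}
\frac S{S^*}\leq1+\int_\eps^1\frac{2(y-z(y))}{y^3}\,\Phi(z(y))\,dy,\qquad\Phi(z):=\frac{A(\eps)}{B(z)Q(\eps)} .
\end{equation}
By \eqref{eq:holder} and $Q(z)\leq Q(\eps)$, both $\Phi(z)$ and $\Psi_\infty(z)$ are at most $(1-z)^{-3/2}$. The integrand is therefore at most $2y^{-3}(1-y)^{-1/2}$, and for $0<\eta<1$ the range $y>\eta$ contributes at most $4\eta^{-3}$. Since $\beta$ is non-decreasing, $A(\eps)\leq A(z)/(1-z)$. Hence
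\begin{equation}\label{eq:PhiPsi}
\Phi(z)\leq\frac{\Psi_n(z)}{1-z}\quad\text{if $\beta$ has at most $n$ steps on $(z,1]$.}
\end{equation}

Suppose that $N=\infty$. By \eqref{eq:int} and \eqref{eq:PhiPsi}, the range $y\leq\eta$ contributes at most $\sup_{z\leq\eta}\Psi_\infty(z)/((1-\eta)\eps)$. Multiply \eqref{eq:upper} by $\eps$, let $\eps\to0$, and then let $\eta\to0$. Lemma~\ref{lem:psi} gives $\limsup\eps\,\PoA_\infty(\plin,\rho)\leq K_\infty$.

Suppose that $N$ is finite, and take $\eta=1/2$. The points with $z(y)=\eps$ contribute at most $\Psi_N(\eps)/\eps\sim K_N\eps^{\gamma_N-1}$. At every other point at most $N-1$ steps remain. Lemma~\ref{lem:psi} and the bound on $\Psi_\infty$ provide a constant $M_N$ such that $\Psi_{N-1}(z)\leq M_Nz^{\gamma_{N-1}}$ on $(0,1/2]$. The other points $y\leq1/2$ thus contribute at most
\[
4M_N\int_\eps^{1/2}y^{\gamma_{N-1}-2}\,dy=o(\eps^{\gamma_N-1}),
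\]
because $\gamma_N<\gamma_{N-1}\leq1$. None of these estimates depends on the instance.
\end{proof}

Here is a small example at the load $0.99$. Let $(\rho_1,\rho_2)=(0.19,0.8)$ and $(c_1,c_2)=(13,200)$. The bids $b_1=3168.75$ and $b_2=4b_1$ give $D(b_1)=0.4$ and $(w_1,w_2)=(250,64.375)$. They satisfy \eqref{eq:foc} for $\plin$, so they form an equilibrium. The $C\mu$ rule gives $(w_1,w_2)=(500,5)$, and $S/S^*=10917.5/2035\approx5.4$.

We can now compare service time pricing with the basic game of \cite{HR}, in which a bid $b$ costs $b$ whatever the service time. Pricing lowers the worst ratio, but on particular instances it can be the cause of the entire loss.

\begin{proposition}\label{prop:flat}
Fix $\rho$ and $N\geq2$, and consider instances with load $\rho$ and at most $N$ types.
\begin{enumerate}
\item The supremum of $S/S^*$ over equilibria of the basic game is $(1-\rho)^{-2}$.
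\item For each $R<\PoA_N(\plin,\rho)$ there is an instance in which an equilibrium of service time pricing costs more than $R$ times as much as any equilibrium of the basic game.
\end{enumerate}
\end{proposition}

\begin{proof}
In the basic game customers behave as under $\plin$, with $\W_0C_i$ in place of $c_i$. By \eqref{eq:foc} and the monotonicity of $G$, we have $b_j/b_i\geq\sqrt{C_j/C_i}$ whenever $C_j>C_i$.

For part 2, start from an equilibrium of $\plin$ with $S/S^*>R$. Keep every $\rho_i$ and $C_i/\overline{x}_i$ fixed, and change the service times to the constants $n^i$. This multiplies all the $c_i$ by one factor, which under $\plin$ rescales the bids and preserves $S/S^*$. In the basic game $b_{i+1}/b_i\to\infty$ as $n\to\infty$, so \eqref{eq:w} gives
\[
w(b_i)\to\int_0^1\frac{dt}{(m_{i-1}+\rho_it)^2}=\frac1{m_{i-1}m_i}.
\]
Thus $S/S^*\to1$ in the basic game.

For part 1, the upper bound follows from $w\leq\eps^{-2}$ and \eqref{eq:opt}. For the lower bound repeat the construction with two types and service times $n^{-i}$. The order of the bids is now reversed, and $w_2\to1/(\eps(\eps+\rho_2))$, compared with $1/(1-\rho_2)$ under the $C\mu$ rule. Let $c_1/c_2\to0$ and then $\rho_2\to0$.
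\end{proof}

\section{General tariffs}\label{sec:general}
A concave tariff encourages customers to spread their bids, so it may do better. Equilibria can now be mixed, and the tariff need not be smooth. We measure its steepness by
\[
\delta(p)=\sup\Bigl\{1-\frac{p(a)}{p(2a)}:\ p(a)<p(2a)\Bigr\}.
\]
Every tariff has $\delta(p)>0$, since $p(a)=p(2a)$ for all $a$ would imply $p\equiv p(0+)=0$. In this section $L=\ln(1/\eps)$.

\begin{theorem}\label{thm:general}
For every tariff $p$, every $\rho\in(0,1)$ and every finite $N$,
\[
\PoA_N(p,\rho)\geq\frac{\delta(p)\rho}{2N}\,(1-\rho)^{-1+1/N},\qquad
\PoA_\infty(p,\rho)\geq\frac{\delta(p)\rho}{2e\,(1-\rho)\lceil L\rceil}.
\]
Instances with a common service distribution suffice for both bounds.
\end{theorem}

The idea is to stop the top type just below a rise in the tariff. Incentive constraints and work conservation then force her to wait long. The summation of incentive constraints is the standard one from mechanism design \cite{My}.

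\begin{proof}
Let $m_i=\eps^{1-i/N}$, $\rho_i=m_i-m_{i-1}$ and $\hat c_i=m_i-\eps$. Choose $a_0,k>0$ with $p(a_0)+k<p(2a_0)$, and take the equilibrium of Lemma~\ref{lem:exist}(2), with $c_i=\theta\hat c_i$.

Let $\overline p_i=\int p\,dF_i$ and $V_i=c_iw_i+\overline p_i$, and put $V_0=c_0=0$. Type $i-1$ could imitate type $i$, so $V_{i-1}\leq c_{i-1}w_i+\overline p_i$. For $i=1$ this holds because $p\geq0$. Hence
\[
V_i-V_{i-1}\geq(c_i-c_{i-1})w_i=\theta\rho_iw_i .
\]
We sum over $i$ and use Lemma~\ref{lem:w}(3). Since type $N$ could bid $a_0$,
\begin{equation}\label{eq:theta}
\frac{\theta\rho}\eps\leq V_N\leq k+p(a_0).
\end{equation}
No bid exceeds $2a_0$ and $aw(a)$ is increasing, so $c_Nw_N\geq c_Nw(2a_0)\geq k/2$. Thus $S\geq\rho_Nk/2$. On the other hand,
\[
S^*\leq\theta\sum_im_i\Bigl(\frac1{m_{i-1}}-\frac1{m_i}\Bigr)=\theta N(\eps^{-1/N}-1)=\theta N\rho_N\eps^{-1/N}.
\]
Together with \eqref{eq:theta} this gives
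\[
\frac S{S^*}\geq\frac{k\,\eps^{1/N}}{2N\theta}\geq\frac k{k+p(a_0)}\cdot\frac\rho{2N}\,\eps^{-1+1/N}.
\]
The supremum of $k/(k+p(a_0))$ over the admissible $a_0$ and $k$ is $\delta(p)$. This proves the first bound, and $N=\lceil L\rceil$ gives the second.
\end{proof}

We next show that the exponent $1-1/N$ is correct. The results of \cite{WBJ} suggest taking $\alpha\to0$ in the price $b^\alpha$, which leads to $\ln b$. That function is unbounded below, so we modify it near zero:
\[
\plog(b)=\begin{cases}1/\ln\bigl(e+\ln(1/b)\bigr),&0<b\leq1,\\[2pt] 1+e^{-1}\ln b,&b\geq1.\end{cases}
\]
This tariff does not depend on $N$ or $\rho$. By Lemma~\ref{lem:exist} it has an equilibrium in every instance.

\begin{theorem}\label{thm:log}
As $\rho\to1$, with absolute implied constants,
\[
\PoA_N(\plog,\rho)=O\Bigl(\frac{L\ln^2L}{(1-\rho)^{1-1/N}}\Bigr)\ \text{ for finite }N,\qquad
\PoA_\infty(\plog,\rho)=O\Bigl(\frac{\ln^2L}{(1-\rho)L}\Bigr).
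\]
\end{theorem}

\begin{proof}
The tariff is continuously differentiable, and
\[
g(b):=b\,\plog'(b)=\phi\bigl(\max\{0,\ln(1/b)\}\bigr),\qquad\phi(t)=\frac1{(e+t)\ln^2(e+t)} .
\]
The function $\phi$ is decreasing and log-convex. Therefore $g$ is non-decreasing, and for all $b>0$,
\begin{equation}\label{eq:omega}
g(b)\leq\omega\,g(\eps^4b),\qquad\omega:=\phi(0)/\phi(4L)=O(L\ln^2L).
\end{equation}

Assume $\eps^{-2}>8$ and fix an equilibrium. For $u\in(\eps,1)$ let $b(u)=\inf\{a:m(a)\geq u\}$. Best responses are ordered by type, so if $u$ is uniform on $(m_{i-1},m_i)$ then $b(u)$ has law $F_i$. In particular $S=\int_\eps^1c(u)w(b(u))\,du$. Since $D(b(u))\geq m(b(u))\geq u$, equation \eqref{eq:foc} gives, for almost every $u$,
\begin{equation}\label{eq:sandwich}
g(b(u))\leq c(u)w(b(u))\leq g(b(u))+\frac{c(u)}{u^2}.
\end{equation}
Define $a^+$ by $w(a^+)=8$. We use the upper bound in \eqref{eq:sandwich} where $b(u)<a^+$, and $w(b(u))\leq8$ elsewhere. This yields
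\begin{equation}\label{eq:Sg}
S\leq g(a^+)+8S^* .
\end{equation}

There is a point $a^-\in[\eps^4a^+,a^+]$ with $w(a^-)D(a^-)^2\leq2$. Otherwise \eqref{eq:G} would give
\[
\frac{aw'(a)}{w(a)}=-1+\frac1{w(a)D(a)^2}<-\frac12
\]
on this interval, and so $w(\eps^4a^+)\geq8\eps^{-2}$, contrary to Lemma~\ref{lem:w}(1). Let $z=m(a^-)$. As $w(a^-)\geq8$, we have $\eps\leq z\leq D(a^-)\leq1/2$. Furthermore, $b(u)>a^-$ exactly when $u>z$. The lower bound in \eqref{eq:sandwich} and Lemma~\ref{lem:w}(3) now give
\[
g(a^-)\int_z^1\frac{du}{c(u)}\leq\int_{(a^-,\infty)}w\,d\nu\leq\frac3{D(a^-)}\leq\frac3z .
\]
Combining this with \eqref{eq:opt}, \eqref{eq:omega} and \eqref{eq:Sg}, we obtain
\begin{equation}\label{eq:H}
\frac S{S^*}\leq8+\frac{3\omega}{zH},\qquad H:=\int_z^1\frac{du}{c(u)}\int_z^1\frac{c(u)}{u^2}\,du .
\end{equation}

Put $l=\ln(1/z)\in[\ln2,L]$. By the Cauchy--Schwarz inequality $H\geq l^2$, so $1/(zH)\leq e^l/l^2$. This function of $l$ is convex, and for large $L$ its maximum on $[\ln2,L]$ is $1/(\eps L^2)$. The bound on $\PoA_\infty$ follows.

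With at most $N$ types, $c$ has at most $N$ steps on $(z,1]$. For a step $(u,u']$, the product of its contributions to the two integrals in $H$ is $(u'-u)^2/(uu')=4\sinh^2(\frac12\ln(u'/u))$. Let $l_1,\dots,l_N$ be the values of $\ln(u'/u)$, padded with zeros, so that $\sum_il_i=l$. The Cauchy--Schwarz and Jensen inequalities give
\[
\sqrt H\geq\sum_i2\sinh\frac{l_i}2\geq2N\sinh\frac l{2N}=\frac{N(1-z^{1/N})}{z^{1/(2N)}}\geq\frac{1-z}{z^{1/(2N)}}.
\]
Hence $1/(zH)\leq4z^{-1+1/N}\leq4\eps^{-1+1/N}$, and \eqref{eq:H} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have seen that putting the bids in the $C\mu$ order gives only a weak guarantee in a busy system. Service time pricing has the best leading term among convex tariffs, yet with an unrestricted number of types it improves on the worst case of FCFS by an asymptotic factor of only about $12.5$. A fixed non-convex tariff can lower the exponent for $N$ types from $1-1/(2^N-1)$ to $1-1/N$, and no further. With unrestricted types, the most it can gain over FCFS is a factor of $L^{1+o(1)}$. These are worst cases. They use cost ratios that grow with the load, which is consistent with the mild losses computed in \cite{HR}, where the costs are fixed.

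Some questions remain. The bounds of Section~\ref{sec:general} differ by a factor of order $L\ln^2L$ for fixed $N$, and of order $\ln^2L$ for unrestricted $N$. Theorem~\ref{thm:general} exhibits one bad equilibrium, whereas Theorem~\ref{thm:convex} covers all of them, so we do not know how efficient the best equilibrium of a non-convex tariff can be. If the tariff is redesigned for each load, Theorem~\ref{thm:general} does not exclude a bounded $\PoA_\infty$, but it requires the tariff to be nearly flat, with $\delta(p)=O((1-\rho)L)$. Payments that depend on realised waiting times or on the state of the queue lie outside our model.

\section*{Appendix - proofs}

\begin{proof}[Proof of Lemma \ref{lem:w}]
Let $P(s)=\int_{(s,\infty)}b^{-1}\nu(db)$. Then
\[
D(a)=\eps+\int_0^aP(s)\,ds=m(a)+aP(a).
\]
So $D$ is concave, rises from $D(0)=\eps$ to $D(\infty)=1$, and is strictly increasing near zero. Let $U(a)=\int_0^aD(s)^{-2}ds$ and $w(a)=U(a)/a$. By Fubini's theorem,
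\begin{equation}\label{eq:partial}
\int_{(0,s]}w\,d\nu=\int_0^s\frac{P(t)-P(s)}{D(t)^2}\,dt=\frac1\eps-\frac1{D(s)}-P(s)U(s).
\end{equation}
The right side equals $1/\eps-(DU)'(s)$ for almost every $s$. Integrating over $s\in(0,a)$ gives
\[
\int_{(0,a)}(a-b)w(b)\,\nu(db)=\frac a\eps-D(a)U(a),
\]
which is \eqref{eq:rec}. The difference $Z$ of two bounded solutions satisfies $|Z(a)|\leq\eps^{-1}\int_{(0,a)}|Z|\,d\nu$. Iterating $n$ times gives $|Z|\leq\|Z\|_\infty(\rho/\eps)^n/n!$, so $Z=0$.

Differentiating \eqref{eq:w} gives the first equality in \eqref{eq:G}, and integration by parts gives the second. Thus $G$ is positive and non-decreasing, which proves part 2 and shows that $w'<0$.

The product $aw(a)=U(a)$ is increasing. The limits of $w$ follow from $w(a)=\int_0^1D(ta)^{-2}dt$. The function $D^{-2}$ is convex, and it is strictly convex near zero, where $D$ is strictly increasing. The same formula therefore shows that $w$ is strictly convex. This proves part 1.

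Finally, $P(s)U(s)=(D(s)-m(s))w(s)$. This is at most $D(s)w(s)$ and tends to zero as $s\to\infty$. So \eqref{eq:partial} gives $\int w\,d\nu=1/\eps-1=\rho/\eps$, the usual conservation law. Subtracting \eqref{eq:partial} at $s=a$ gives the rest of part 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
We treat the two parts together by letting the costs depend on the profile. In part 1 put $c_i(\F)=\hat c_i$, take $a_0$ with $p(a_0)<\infty$, and take $M>a_0$ with $p(M)>p(a_0)+\hat c_N\eps^{-2}$. In part 2 put
\[
c_i(\F)=\frac{k\,\hat c_i}{\hat c_N\,w_\F(a_0)},\qquad M=2a_0,
\]
where $w_\F$ is the function \eqref{eq:w} for the profile $\F$. In either case every type strictly prefers $a_0$ to any bid $a\geq M$, against any profile. It suffices to find a profile $\F$ on $(0,M]$ that is an equilibrium for the costs $c_i(\F)$.

Extend $D$ and \eqref{eq:w} to profiles on $[0,M]$ by reading $\min\{1,s/0\}$ as $1$ for $s>0$, and give these profiles the weak topology. By bounded convergence, $w_\F(a)$ is jointly continuous in $\F$ and $a>0$. Hence $c_i(\F)$ is continuous and positive. The tariff is lower semicontinuous, so the following holds.
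\begin{quote}
$(*)$ Suppose that $\F^n\to\F$ and $a_n\to a>0$. If type $i$ weakly prefers $a_n$ to a fixed bid $a'>0$ against $\F^n$ for all large $n$, then it weakly prefers $a$ to $a'$ against $\F$.
\end{quote}
Recall also that each point in the support of a weak limit is a limit of points from the supports along the sequence.

For $n>1/a_0$, restrict the bids to $I_n=[1/n,M]$. The best responses of each type within $I_n$ form a non-empty compact set. Map each profile on $I_n$ to the set of profiles supported on these sets. The values of this map are non-empty and convex, and its graph is closed by $(*)$. Such a map on a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point \cite{Gl}; call it $\F^n$. By the choice of $M$, the bids in its supports are optimal in all of $[1/n,\infty)$. Pass to a subsequence along which $\F^n$ converges to a profile $\F$ on $[0,M]$. By $(*)$, every positive point in the support of $F_i$ is a best response of type $i$ to $\F$.

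It remains to exclude an atom at zero. Suppose that $\eta:=\nu(\{0\})>0$. Then the lowest point $a_n$ in the supports of $\F^n$ tends to zero, and along a further subsequence it belongs to the support of one fixed type $i$. The function $D_{\F^n}$ is affine on $[0,a_n]$, so \eqref{eq:w} gives $w_{\F^n}(a_n)=1/(\eps D_{\F^n}(a_n))$. By monotonicity, $\limsup_n D_{\F^n}(a_n)\leq D_\F(0+)=\eps+\eta$. Also $w_\F(a)\leq(\eps+\eta)^{-2}$ for every $a>0$. Comparing the optimal bid $a_n$ with a fixed $a>0$ and letting $n\to\infty$, we get
\[
\frac{c_i(\F)}{\eps(\eps+\eta)}\leq\frac{c_i(\F)}{(\eps+\eta)^2}+p(a).
\]
This is impossible for small $a$, because $p(0+)=0$. Hence $\eta=0$, and $\F$ is the required equilibrium.
\end{proof}

\end{document}
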